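\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{Accelerated Learning of Global Equilibria in Non-Concave Prospect Theoretic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prospect theoretic preferences make the potential of a game non-concave. Under a proximal Polyak--\L{}ojasiewicz (P\L{}) inequality, minorization-maximization (MM) is known to reach a potential maximizing Nash equilibrium, in a number of rounds that grows linearly with the condition number $\kappa$. We give an MM scheme that needs only $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, for any number of agents. It requires only quadratic growth, which is weaker than the P\L{} inequality and allows suboptimal equilibria. The bound is optimal under quadratic growth. For deterministic schemes it remains optimal, up to a factor $\log^3\kappa$, under the proximal P\L{} inequality with a concave collective benefit. The MM step is non-concave, and we give polynomial time versions for two classes of games: those with a supermodular collective benefit, and P\L{} games whose individual terms have curvature of bounded variation.
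\end{abstract}

\section{Introduction}
Games between human agents are often modelled with prospect theory (PT), whose S-shaped value functions lead to non-concave utilities. Krishnan K.S., Malfoy, Le Cadre and Bu\v si\'c~\cite{source} studied such a game. Its potential is a collective term $\J$, known to a coordinator, plus a private function $f_i$ of each agent's scalar strategy. Their main result~\cite[Theorem~2]{source} assumes a proximal P\L{} inequality with constants $\mu,\bar L$. It states that MM with tangent, strongly concave, $B$-smooth minorizers contracts the optimality gap by $1-\mu/\max(B,\bar L)$ per iteration. Their minorizer has $B=\alpha+L_\J$, where $\alpha$ and $L_\J$ are Lipschitz constants of $f_i'$ and $\nabla\J$. Each iteration uses one \emph{round}, in which every agent evaluates its private function at one point. The guarantee is therefore at best of order $\kappa\log(1/\varepsilon)$ rounds, with $\kappa=\alpha/\mu$.

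We show that the right order is $\sqrt\kappa\log(1/\varepsilon)$. Since the private terms are separable, $k$ rounds determine the potential at up to $k^N$ joint strategies of the $N$ agents. A minorizer can use all of these values. With suitably placed evaluation points, each MM step halves a bound on the gap and needs only $O(\sqrt\kappa)$ new points per agent.

The saving is in rounds, and it moves work to the coordinator, whose maximization step is no longer concave. We do not claim that this step is tractable for every $\J$. We give two polynomial time versions, and both cover the example of~\cite{source}. Reports are exact throughout, so the noise injection of~\cite{source} is not addressed.

\subsection{Literature Review}
The MM step implemented in~\cite{source} is a proximal gradient step. The linear rate of that method under P\L{} conditions~\cite{karimi} was sharpened in~\cite{kong}. Cortild and Ketels~\cite[Theorem~4.1]{cortild} recently found its exact worst case, which here gives the factor $(1+1/(2\kappa))^{-2}$. All these bounds are linear in $\kappa$. Yue, Fang and Lin~\cite{yue} proved that deterministic first order methods cannot do better on general P\L{} functions. Before it is rotated, their hard function is a convex quadratic plus univariate terms, and it already defeats momentum methods. Acceleration results for P\L{} functions add geometric conditions, such as averaged-out non-convexity~\cite{wang} or gradient aiming~\cite{hermant}. We use only the separable structure that the game already has.

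Bounding a function by the envelope of its past evaluations is classical in global optimization~\cite{piyavskii,breiman}. Separable problems have been treated by successively finer grids in the convex case~\cite{hochbaum}, and by geometric grids in the concave case~\cite{magnanti}. Adaptive partitions are used for general non-convex programs in~\cite{nagarajan}. Bach~\cite{bach} minimizes continuous submodular functions by discretization, at a cost polynomial in $1/\varepsilon$. What we add is a moving graded grid whose cost per iteration depends neither on $N$ nor on the accuracy.

Our second polynomial time scheme uses the known principle that the rate of a surrogate method is governed by the curvature of the surrogate's error~\cite{mairal,woodworth}. For unconstrained problems with a Lipschitz Hessian, superlinear convergence under the P\L{} inequality is also achieved by cubic regularization~\cite{nesterovpolyak}. Our lower bounds draw on hidden bump arguments~\cite{nemirovsky} and hidden path constructions~\cite{hirsch,vavasis}. The new difficulty is that $\J$ is public, so the path must be hidden entirely in univariate functions.

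We prove the following.
\begin{enumerate}
\item Under quadratic growth, an MM scheme converges to a potential maximizing equilibrium, and halves its bound on the gap every $18\sqrt\kappa+6$ rounds (Theorem~\ref{thm:main}). The term $\J$ need only be continuous.
\item The same order is attained in polynomial time when $\J$ is smooth and supermodular (Corollary~\ref{cor:finite}). If the proximal P\L{} inequality holds and each $f_i''$ has total variation at most $\Lambda$, a polynomial time scheme needs $O(\sqrt{(\Lambda/\mu)\log(1/\varepsilon)}+\log(1/\varepsilon))$ rounds for any smooth $\J$ (Theorem~\ref{thm:bv}).
\item The first bound is optimal under quadratic growth (Theorem~\ref{thm:lowerQG}). For deterministic schemes it is optimal up to $\log^3\kappa$ under the proximal P\L{} inequality with concave $\J$ (Theorem~\ref{thm:lowerPL}).
\end{enumerate}

\section{Overview of Prospect Theory}
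A PT agent~\cite{kahneman,tversky} distorts both outcomes and probabilities. Outcomes pass through an increasing value function $V$, typically convex for losses and concave for gains. The probabilities $q_1,q_2,\dots$ of the ordered outcomes are replaced by
\[
\sigma_j=\pi(q_1+\dots+q_j)-\pi(q_1+\dots+q_{j-1}),
\]
where $\pi$ is increasing, $\pi(0)=0$ and $\pi(1)=1$. A random reward $\mathcal R$ is then worth $\mathbb E_\sigma[V(\mathcal R)]$.

\section{Game Model}
We use the model of~\cite{source}. Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact interval, which we translate to $\X_i=[0,D_i]$ with $D_i>0$. Let $\X=\prod_i\X_i$, and let $D$ be its diameter. The utility of agent $i$ is
\[
J_i(\x)=a_i\J(\x)+\mathbb E_\sigma[V_i(\mathcal R_i(x_i,\xi))],\qquad a_i>0,
\]
where $\J$ is the collective benefit and the reward $\mathcal R_i$ depends on a random variable $\xi$. At a Nash equilibrium, no agent can raise its utility by changing only its own strategy.

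\subsection*{Potential Structure}
The game has the weighted potential~\cite{monderer}
\[
\Phi(\x)=\J(\x)+\sum_{i=1}^Nf_i(x_i),\qquad f_i(x_i)\triangleq a_i^{-1}\mathbb E_\sigma[V_i(\mathcal R_i(x_i,\xi))].
\]
Let $\Phi^*$ be its maximum, $\M$ its set of maximizers, and $g\triangleq\Phi^*-\Phi$ the gap. Every point of $\M$ is a Nash equilibrium. Throughout, $\J$ is continuous and each $f_i'$ is $\alpha$-Lipschitz, with $\alpha>0$.

\begin{defn}[Rounds]
A coordinator knows $\J$ and $\X$. In one round, each agent evaluates $f_i$ and $f_i'$ at one point of $\X_i$ and reports the result. A scheme is \emph{black-box} if its evaluation points and its output depend on the $f_i$ only through earlier reports.
\end{defn}

The first assumption below is that of~\cite{source}. Our main theorem needs only the second. In both cases, $\kappa\triangleq\alpha/\mu$.

\begin{asu}[Proximal P\L{} Inequality]\label{asu:PL}
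The function $\J$ is continuously differentiable, and there are $\mu,\bar L>0$ with $\frac12\mathcal D_{\bar L}\ge\mu g$ on $\X$, where
\[
\mathcal D_L(\x)\triangleq2L\max_{\y\in\X}\Big(\langle\nabla\Phi(\x),\y-\x\rangle-\frac L2\|\y-\x\|^2\Big).
\]
\end{asu}

\begin{asu}[Quadratic Growth]\label{asu:QG}
There is $\mu>0$ with $g(\x)\ge\frac\mu2\dist(\x,\M)^2$ on $\X$.
\end{asu}

For differentiable $\Psi$, let $r_\Psi(\x)$ be the distance from $\nabla\Psi(\x)$ to the normal cone of $\X$ at $\x$. Suppose that $\nabla\Psi$ is $L$-Lipschitz, and let $\z^+=\Pi_\X(\z+\nabla\Psi(\z)/L)$ be a projected gradient step, with $\delta=\z^+-\z$. Then $\nabla\Psi(\z)-L\delta$ is normal to $\X$ at $\z^+$, so
\begin{equation}\label{eq:pg}
\langle\nabla\Psi(\z),\delta\rangle\ge L\|\delta\|^2,\qquad
\Psi(\z^+)-\Psi(\z)\ge\tfrac L2\|\delta\|^2,\qquad
r_\Psi(\z^+)\le2L\|\delta\|.
\end{equation}
The next lemma is standard (see~\cite{karimi,dil}). We prove it to fix the constants.

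\begin{lem}\label{lem:PL}
Let $\J$ be continuously differentiable. Assumption~\ref{asu:PL} implies
\begin{equation}\label{eq:res}
r_\Phi(\x)^2\ge2\mu g(\x)\qquad(\x\in\X),
\end{equation}
and \eqref{eq:res} implies Assumption~\ref{asu:QG}, with the same $\mu$. If $\nabla\Phi$ is $L$-Lipschitz and $L\ge\mu$, then \eqref{eq:res} implies Assumption~\ref{asu:PL} with constants $\mu/7$ and $L$.
\end{lem}
\begin{proof}
Subtracting a normal vector from $\nabla\Phi(\x)$ cannot decrease $\langle\nabla\Phi(\x),\y-\x\rangle$ for $\y\in\X$. Hence $\mathcal D_{\bar L}\le r_\Phi^2$, which gives \eqref{eq:res}.

Next, fix $\x$ and $0<c<\sqrt{\mu/2}$, and let $\y$ minimize $\sqrt g+c\|\cdot-\x\|$ over $\X$. If $g(\y)>0$, first order optimality gives $r_\Phi(\y)\le2c\sqrt{g(\y)}$, contrary to \eqref{eq:res}. So $\y\in\M$ and $c\|\y-\x\|\le\sqrt{g(\x)}$. Let $c\to\sqrt{\mu/2}$.

Finally, \eqref{eq:pg} gives $\mathcal D_L(\z)\ge L^2\|\delta\|^2$ and $g(\z^+)\le2L^2\|\delta\|^2/\mu$. Therefore
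\[
g(\z)\le g(\z^+)+\langle\nabla\Phi(\z),\delta\rangle+\frac L2\|\delta\|^2
\le\Big(\frac2\mu+\frac3{2L}\Big)\mathcal D_L(\z)\le\frac7{2\mu}\mathcal D_L(\z).\qedhere
\]
\end{proof}

Assumption~\ref{asu:QG} is strictly weaker. Every Nash equilibrium has $r_\Phi=0$, so Assumption~\ref{asu:PL} excludes suboptimal equilibria. In contrast, by compactness, Assumption~\ref{asu:QG} holds for every $C^2$ potential whose maximizers are interior with negative definite Hessian, whatever other equilibria exist.

\section{Accelerated Convergence under Quadratic Growth}
We first describe where the agents evaluate their functions. Fix an agent $i$ and an integer $n\ge1$. For $l\ge0$, put $\Delta_l=2^{-l}D_i/n$ and $[x]_l=\lfloor x/\Delta_l+\frac12\rfloor$. The \emph{graded grid} with centre $x\in\X_i$ and depth $\ell$ is
\[
\Gamma_i^n(x,\ell)\triangleq\X_i\cap\bigcup_{l=0}^{\ell}\big\{j\Delta_l:\ j\in\mathbb Z,\ |j-[x]_l|\le n\big\}.
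\]

\begin{lem}[Graded grids]\label{lem:grid}
Let $x,x'\in\X_i$.
\begin{enumerate}[(a)]
\item The set $\Gamma_i^n(x,\ell)$ contains $0$ and $D_i$, and for all $t\in\X_i$,
\[
\dist(t,\Gamma_i^n(x,\ell))\le\tfrac1n\max\big(2^{-\ell-1}D_i,\,|t-x|\big).
\]
\item If $\ell'\le\ell+1$ and $|x'-x|\le2^{-\ell'}D_i$, then $|\Gamma_i^n(x',\ell')\setminus\Gamma_i^n(x,\ell)|\le4n+1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Level $0$ contains all of $0,\Delta_0,\dots,n\Delta_0=D_i$. Let $l\le\ell$ be the largest level with $|t-x|\le n\Delta_l$. Then $|[t]_l-[x]_l|\le n$, so $[t]_l\Delta_l$ is a grid point within $\Delta_l/2$ of $t$. Either $l=\ell$ or $|t-x|>n\Delta_l/2$, and the bound follows.

(b) Changing the depth to $\ell'$ adds at most $2n+1$ points. Moving the centre then adds at most $|[x']_l-[x]_l|$ points at level $l$. This is the number of odd multiples of $\Delta_{l+1}$ in $I=(\min(x,x'),\max(x,x')]$. For distinct $l\le\ell'$ these sets of odd multiples are disjoint, and all lie in $\Delta_{\ell'+1}\mathbb Z$. Since $I$ has length at most $2n\Delta_{\ell'+1}$, they have at most $2n$ elements in $I$ altogether.
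\end{proof}

Part (b) is what keeps the cost of an iteration independent of the depth. Our minorizer is built from the parabolas used in~\cite{source},
\[
h_i(t,s)\triangleq f_i(s)+f_i'(s)(t-s)-\frac\alpha2(t-s)^2,
\]
which satisfy
\begin{equation}\label{eq:h}
f_i(t)-\alpha(t-s)^2\le h_i(t,s)\le f_i(t).
\end{equation}

\begin{defn}[Accelerated MM Learning]\label{def:amm}
Let $\tau=\mu/20$ and $n=\lceil\sqrt{20\kappa}\,\rceil$. Start from any $\x(0)\in\X$, with $\ell_i(0)=0$. Iteration $k\ge0$ has three steps.
\begin{enumerate}
\item Agent $i$ evaluates $f_i,f_i'$ at the points of
$S_i(k)=\Gamma_i^n(x_i(k),\ell_i(k))\cup\{x_i(k)\}$
that it has not reported before.
\item The coordinator takes for $\x(k+1)$ any maximizer over $\X$ of
\[
\phi_k(\x)=\J(\x)+\sum_{i=1}^N\max_{s\in S_i(k)}h_i(x_i,s)-4\tau\|\x-\x(k)\|^2.
\]
\item The depth $\ell_i(k+1)$ is the largest $\ell\in\{0,\dots,\ell_i(k)+1\}$ such that $|x_i(k+1)-x_i(k)|\le2^{-\ell}D_i$.
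\end{enumerate}
\end{defn}

By \eqref{eq:h}, $\phi_k\le\Phi$ with equality at $\x(k)$. This is therefore an MM learning scheme in the sense of~\cite{source}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asu:QG}, and in particular under Assumption~\ref{asu:PL}, accelerated MM learning converges to a potential maximizing Nash equilibrium. Each iteration takes at most $4n+2\le18\sqrt\kappa+6$ rounds, and
\[
g(\x(k))\le2^{-k}\mu D^2\qquad(k\ge1).
\]
Thus, for $0<\varepsilon<1$, a gap of at most $\varepsilon\mu D^2$ is reached within $(18\sqrt\kappa+6)\lceil\log_2(1/\varepsilon)\rceil$ rounds.
\end{thm}
\begin{proof}
Iteration $0$ takes at most $n+2$ rounds. By Lemma~\ref{lem:grid}(b) and step 3, each later iteration takes at most $4n+2$.

Put $w_i(k)=2^{-\ell_i(k)}D_i$, $\delta_k=\x(k+1)-\x(k)$ and $d_k=\dist(\x(k),\M)$. Since $\alpha/n^2\le\tau$, Lemma~\ref{lem:grid}(a) and \eqref{eq:h} give, for all $\x\in\X$,
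\begin{equation}\label{eq:sandwich}
4\tau\|\x-\x(k)\|^2\le\Phi(\x)-\phi_k(\x)\le\frac\tau4\|\w(k)\|^2+5\tau\|\x-\x(k)\|^2.
\end{equation}
By step 3, either $w_i(k+1)=w_i(k)/2$ or $w_i(k+1)<2|\delta_{k,i}|$. Hence
\[
\|\w(k+1)\|^2\le\tfrac14\|\w(k)\|^2+4\|\delta_k\|^2.
\]
Define $\mathcal E_k\triangleq g(\x(k))+\tau\|\w(k)\|^2$. The last inequality and the left side of \eqref{eq:sandwich} yield
\begin{equation}\label{eq:lyap}
\mathcal E_{k+1}\le\Phi^*-\phi_k(\x(k+1))+\frac\tau4\|\w(k)\|^2.
\end{equation}
Let $\x^*\in\M$ be nearest to $\x(k)$. We have $\phi_k(\x(k+1))\ge\phi_k(\x^*)$, so the right side of \eqref{eq:sandwich} gives
\[
\mathcal E_{k+1}\le\frac\tau2\|\w(k)\|^2+5\tau d_k^2\le\frac12\mathcal E_k,
\]
because $5\tau d_k^2=\mu d_k^2/4\le g(\x(k))/2$. For $k=0$ the middle expression is at most $\frac{11}2\tau D^2\le\frac12\mu D^2$. This proves the bound on the gap.

Finally, $\phi_k(\x(k+1))\ge\Phi(\x(k))$ and \eqref{eq:sandwich} give $4\tau\|\delta_k\|^2\le g(\x(k))$. So $\sum_k\|\delta_k\|<\infty$, and the iterates converge to a point where $g=0$.
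\end{proof}

The bound is relative to $\mu D^2$, whereas that of~\cite{source} is relative to $g(\x(0))$. This affects only the argument of the logarithm. If $\mu$ is unknown, one can run copies of the scheme with $\mu_j=4^{-j}\alpha$, $j\ge1$, give copy $j$ a share of the rounds proportional to $j^{-2}$, and keep the best evaluated iterate. Reaching a given gap then costs an extra factor $O(\log^2(2+\kappa))$.

\section{MM Steps in Polynomial Time}
In this section $\nabla\J$ is $L_\J$-Lipschitz and $B=\alpha+L_\J$. Concavity of $\J$ is not needed. Time is counted in arithmetic operations and evaluations of $\J$ and $\nabla\J$.

\subsection{Supermodular collective benefit}
The maximization in step 2 can be restricted to a product of small finite sets.

\begin{cor}\label{cor:finite}
Let Assumption~\ref{asu:QG} hold and put $n'=\lceil\sqrt{30+10B/\mu}\,\rceil$. In Definition~\ref{def:amm}, maximize $\phi_k$ only over
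\[
\mathcal Y_k=\prod_i\big(\Gamma_i^{n'}(x_i(k),\ell_i(k))\cup\{x_i(k)\}\big).
\]
Then each iteration takes at most $4n+2$ rounds, $g(\x(k))\le(3/4)^k\mu D^2$ for $k\ge1$, and the iterates converge to a point of $\M$. If $\J$ is supermodular, iteration $k$ takes time polynomial in $N$, $B/\mu$ and $k$.
\end{cor}
\begin{proof}
The count of rounds, \eqref{eq:sandwich} and \eqref{eq:lyap} are unchanged. Let $\x^*\in\M$ be nearest to $\x(k)$, let $\hat\x\in\mathcal Y_k$ be nearest to $\x^*$, and put $e=\|\hat\x-\x^*\|$. By Lemma~\ref{lem:grid}(a) and the choice of $n'$,
\[
(B/2+30\tau)e^2\le\tau\big(\tfrac14\|\w(k)\|^2+d_k^2\big).
\]
If $x_i^*$ is an endpoint of $\X_i$ then $\hat x_i=x_i^*$, and otherwise $\partial_i\Phi(\x^*)=0$. Hence $g(\hat\x)\le Be^2/2$. Using \eqref{eq:sandwich} and $5(d_k+e)^2\le6d_k^2+30e^2$, we get
\[
\Phi^*-\phi_k(\hat\x)\le\frac\tau2\|\w(k)\|^2+7\tau d_k^2.
\]
By \eqref{eq:lyap}, $\mathcal E_{k+1}\le\frac34\tau\|\w(k)\|^2+7\tau d_k^2\le\frac34\mathcal E_k$, and $\mathcal E_1\le\frac34\mu D^2$. Since $\x(k)\in\mathcal Y_k$, the iterates converge as before.

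The set $\mathcal Y_k$ is a product of $N$ chains, each with at most $(2n'+1)(k+1)+1$ elements. The function $\phi_k-\J$ is separable, so $-\phi_k$ is submodular when $\J$ is supermodular. A submodular function on a product of finite chains can be minimized in time polynomial in their total length, by submodular minimization over ring families~\cite{schrijver}; see also~\cite{bach}.
\end{proof}

\subsection{Curvature of bounded variation}
Under Assumption~\ref{asu:PL}, a mild condition on the private terms lets the coordinator use gradient steps only.

\begin{asu}\label{asu:BV}
Each $f_i''$ is continuous, with total variation at most $\Lambda>0$ on $\X_i$.
\end{asu}

Each agent lists \emph{knots} in its interval. The first two are the endpoints. They are followed by points at which the variation of $f_i''$, accumulated from $0$, reaches the fractions $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ of its total. Here the agent uses knowledge of its own function, so the scheme need not be black-box. If $f_i''$ is $L_3$-Lipschitz, the dyadic points of $\X_i$ can be used instead, with $\Lambda=L_3\max_iD_i$. Since $2^{\lfloor\log_2(k+1)\rfloor}\ge(k+2)/2$, the first $k+2$ knots cut $\X_i$ into intervals on which $f_i''$ oscillates by at most
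\[
\omega_k\triangleq2\Lambda/(k+2).
\]

At iteration $k$, let $\hat f_i'$ be the piecewise linear interpolant of $f_i'$ at these knots and at $x_i(k)$. Let $\hat f_i$ be its primitive that agrees with $f_i$ at $x_i(k)$. This takes three rounds for $k=0$ and two for each later $k$. The minorizer is now
\[
\phi_k(\x)=\J(\x)+\sum_i\hat f_i(x_i)-\omega_k\|\x-\x(k)\|^2.
\]
Fix $L\ge\max(\mu,\bar L,B+2\Lambda)$. From $\z^0=\x(k)$, the coordinator computes
\[
\z^t=\Pi_\X\big(\z^{t-1}+\nabla\phi_k(\z^{t-1})/L\big),\qquad G_t=\phi_k(\z^t)-\phi_k(\z^0).
\]
It stops at the first $T\ge1$ with $G_T-G_{T-1}\le(\omega_k/L)G_T$, and sets $\x(k+1)=\z^T$.

\begin{thm}\label{thm:bv}
Under Assumptions~\ref{asu:PL} and~\ref{asu:BV}, this scheme converges to a potential maximizing Nash equilibrium, and
\[
g(\x(k))\le g(\x(0))\prod_{j=2}^{k+1}\Big(1+\frac{\mu j}{26\Lambda}\Big)^{-1}.
\]
Iteration $k$ uses at most $2+(L/\omega_k)\log(L/\mu)$ gradient steps.
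\end{thm}
\begin{proof}
Write $\y=\x(k)$ and $\omega=\omega_k$. By the mean value theorem, $|\hat f_i''|\le\alpha$ and $|\hat f_i''-f_i''|\le\omega$ between interpolation points. So $\nabla\phi_k$ is $L$-Lipschitz, and
\begin{equation}\label{eq:bv}
\Phi(\x)-\phi_k(\x)\ge\frac\omega2\|\x-\y\|^2,\qquad
\|\nabla\Phi(\x)-\nabla\phi_k(\x)\|\le3\omega\|\x-\y\|.
\end{equation}
If $g(\y)=0$, then $\z^1=\y$ and $T=1$. Suppose $g(\y)>0$. Since $\mathcal D_L$ is nondecreasing in $L$~\cite[Lemma~1]{source}, we have $G_1\ge\mathcal D_L(\y)/(2L)\ge\mu g(\y)/L$. Also $G_t\le g(\y)$ for all $t$, and $G_t>e^{\omega/L}G_{t-1}$ whenever the stopping test fails. This bounds $T$.

By \eqref{eq:pg} and the stopping test, $r_{\phi_k}(\z^T)^2\le8L(G_T-G_{T-1})\le8\omega G_T$. Put $\delta=\z^T-\y$. From \eqref{eq:res}, \eqref{eq:bv} and the Cauchy--Schwarz inequality,
\[
2\mu g(\z^T)\le\big(\sqrt{8\omega G_T}+3\omega\|\delta\|\big)^2
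\le26\omega\Big(G_T+\frac\omega2\|\delta\|^2\Big)
\le26\omega\big(g(\y)-g(\z^T)\big).
\]
Thus $g(\z^T)\le g(\y)/(1+\mu/(13\omega))$, which gives the product. Moreover $\|\delta\|\le\sqrt{2g(\x(k))/\omega_k}$, which is summable in $k$.
\end{proof}

Since $\log(1+u)\ge\frac12\min(u,1)$, the gap falls to $\varepsilon g(\x(0))$, for $\varepsilon\le\frac12$, within
\[
O\big(\sqrt{(\Lambda/\mu)\log(1/\varepsilon)}+\log(1/\varepsilon)\big)
\]
rounds. After enlarging $\Lambda$ to $\mu$ if necessary, the coordinator's time is polynomial in $N$, $L/\mu$ and $\log(1/\varepsilon)$.

\section{Lower Bounds}
We now show that Theorem~\ref{thm:main} is essentially the best possible for black-box schemes, even with unlimited computation. Any functions $f_i$ arise from a game, by taking $a_i=1$, $V_i$ the identity and $\mathcal R_i=f_i$. It therefore suffices to construct potentials.

\subsection{Under quadratic growth}
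\begin{thm}\label{thm:lowerQG}
Let $\kappa\ge324$, $0<\varepsilon<\frac14$, $N=1$, $\X=[0,1]$ and $\J=0$. Suppose that a randomized black-box scheme with $k$ rounds attains $g\le\varepsilon\mu$ with probability at least $\frac12$ on every instance satisfying Assumption~\ref{asu:QG}. Then $k+1\ge\frac1{72}\sqrt\kappa\log\frac1{4\varepsilon}$.
\end{thm}
\begin{proof}
Put $\eta=6/\sqrt\kappa\le\frac13$ and $c_j=\frac12(1+3\eta)^{-j}$ for $j\ge0$. The intervals $I_j=\{|x-c_j|<\eta c_j\}$ are disjoint. With $s=(x-c_j)/(\eta c_j)$, let
\[
f^j(x)=-\frac\mu2x^2+4\mu c_j^2(1-s^2)_+^2.
\]
Its derivative is Lipschitz with constant $\mu+32\mu/\eta^2\le\alpha$. For $|s|\ge\frac12$, comparison with $f^j(c_j)$ gives $g(x)\ge\frac\mu2(x^2+\frac52c_j^2)$. So the maximizer $x^*$ lies in $\{|s|<\frac12\}$, where $f^j$ is $\mu$-strongly concave. Since $0\le x^*\le\frac76c_j$, Assumption~\ref{asu:QG} holds on both regions.

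At least $\frac1{36}\sqrt\kappa\log\frac1{4\varepsilon}$ indices have $c_j^2\ge\varepsilon$, and for these, success requires an output in $I_j$. Fix the random seed and run the scheme on $-\mu x^2/2$. Its queries and output meet at most $k+1$ of the intervals. For every other such $j$, the run on $f^j$ is identical and fails. Averaging over the seed and over $j$ proves the claim.
\end{proof}

\subsection{Under the proximal P\L{} inequality}
The instances above have suboptimal equilibria. Under Assumption~\ref{asu:PL} an ascent path leads from every point to the optimum, so a whole path must be hidden. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{thm}\label{thm:lowerPL}
Let $\kappa=\alpha/\mu\ge C$ and $0<\varepsilon\le\kappa^{-C}$. There are $N=O(\log\kappa)$ strategy intervals and a concave $\J$ with $\alpha$-Lipschitz gradient, with the following property. For every deterministic black-box scheme that uses at most
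\[
c\,\frac{\sqrt\kappa}{\log^3\kappa}\,\log\frac1\varepsilon
\]
rounds, there are $f_i$ with $\alpha$-Lipschitz derivatives such that Assumption~\ref{asu:PL} holds with constants $\mu$ and $\bar L=2\alpha$, and the output has $g>\varepsilon\mu D^2$.
\end{thm}

We first build a planar P\L{} function whose valley follows a linked list. We then nest copies of it and store the lists in univariate functions. It is convenient to minimize, and to change sign at the end.

Let $n$ be a large integer. A \emph{cell} is an element of $\{0,100,\dots,100n\}$. A \emph{list} $A$ is a set of at least two cells that contains $0$, and its \emph{end} is $b^*=\max A$. The \emph{record} of a cell $b$ is a word $\mathrm{rec}_A(b)\in\{0,1\}^m$, where $m=\Theta(\log n)$. It is zero if $b\notin A$. Otherwise it is a nonzero code for the predecessor and successor of $b$ in $A$, either of which may be absent.

For $z=(t,v)\in\R^2$, put $x_1=t+2v$ and $x_2=t-2v$. We say that $z$ \emph{reads} the cell $b$ if $|x_1-b|\le10$ or $|x_2-b|\le10$. Let $\mathcal B_A$ be the closed disc with centre $z^*=(b^*,0)$ and radius $1/(2n)$.

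\begin{lem}[One valley]\label{lem:valley}
There are functions $\Theta_A\ge0$ on $\R^2$, with $C$-Lipschitz gradients, such that for all lists $A,A'$:
\begin{enumerate}[(a)]
\item $\Theta_A(z)=\|z\|^2$ for $\|z\|\ge400n$, and $\Theta_A(z)=\min\Theta_A+\|z-z^*\|^2$ on $\mathcal B_A$;
\item $\Theta_A-\min\Theta_A\le Cn^2\|\nabla\Theta_A\|^2$;
\item $|\Theta_A-\Theta_{A'}|+\|\nabla\Theta_A-\nabla\Theta_{A'}\|\le C$;
\item if $A$ and $A'$ have the same records at the cells read by $z$, then $\Theta_A=\Theta_{A'}$ near $z$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Construction.} Define $\chi\in C^1[0,\infty)$ by requiring that $\chi'(r)=\min(r,1)/n$ on $[0,200n]$, that $\chi'$ be affine on $[200n,400n]$, and that $\chi(r)=r^2$ for $r\ge400n$. Then
\[
\chi(0)\ge80000n^2-300,\qquad \chi(200n)\le\chi(0)+200,\qquad \chi''\ge2\ \text{ a.e.\ beyond }200n.
\]
The background function is $U(z)=\chi(\|z\|)$.

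Let $\gamma_0(t)=\frac12(\dist(t,A)-5)_+$ on $[0,b^*]$ and $\gamma_0=0$ elsewhere. Put $\gamma(t)=\frac12\int_{t-1}^{t+1}\gamma_0$. Then $|\gamma'|\le\frac12$, $\gamma'$ is $\frac12$-Lipschitz, and $0\le\gamma(t)\le\frac12(t-4)_+$. Also $\gamma=0$ within distance $4$ of $A$, and
\begin{equation}\label{eq:gamma}
|2\gamma(t)-\dist(t,A)|\le6\qquad(-3\le t\le b^*+3).
\end{equation}
Put $u=v-\gamma(t)$. The \emph{tube} $\{-3\le t\le b^*+3,\ |u|\le2\}$ contains the unit disc and lies in $\{\|z\|\le200n\}$.

Fix a smooth even function $\psi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\beta(t)=\psi(\dist(t,[-1,b^*+1]))$ and $\zeta=\beta(t)\psi(u)$, so that $\zeta$ is supported in the tube. Let $\lambda(0)=0$, and let $\lambda'(t)$ be $2(t-b^*)$ clipped to $[-1/n,1/n]$. Define
\[
T=\chi(0)-10+u^2+\lambda(t),\qquad\Theta_A=(1-\zeta)U+\zeta T.
\]
On the tube, $0\le\chi(0)-110\le T\le\chi(0)\le U\le\chi(0)+200$. There $\zeta$ and $U-T$ are bounded by $C$, together with their first and (almost everywhere) second derivatives. Since $\Theta_A=U-\zeta(U-T)$, this gives the Lipschitz bound and (c). The minimum of $\Theta_A$ is $T(z^*)$, and (a) follows.

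\emph{Proof of (b).} We show that $\|\nabla\Theta_A\|\ge c/n$ outside $\mathcal B_A$. Off the tube, $\|\nabla\Theta_A\|=\chi'(\|z\|)\ge1/n$. On the tube we use the coordinates $(t,u)$, which distort gradients by a factor at most $2$. We have
\begin{align*}
\partial_t\Theta_A&=(1-\zeta)\partial_tU+\zeta\lambda'-(U-T)\beta'\psi,\\
\partial_u\Theta_A&=(1-\zeta)\partial_uU+2\zeta u-(U-T)\beta\psi'.
\end{align*}
For $t\ge4$ in the tube, $|v|\le t/2$, so $\partial_tU=(t+v\gamma')/(n\|z\|)\ge1/(2n)$. Five cases cover the tube.
\begin{enumerate}[(i)]
\item $|u|\le1$ and $-2\le t\le b^*+2$. The gradient is $(\lambda',2u)$, of norm at least $1/n$ outside $\mathcal B_A$.
\item $|u|\le1$ and $t<-2$. Here $\partial_tU\le-1/(2n)$, $\lambda'=-1/n$ and $\beta'\ge0$, so $\partial_t\Theta_A\le-1/(2n)$.
\item $t>b^*+2$. Here $\lambda'=1/n$ and $\beta'\le0$, so $\partial_t\Theta_A\ge1/(2n)$.
\item $|u|\ge1$ and $t\le4$. Here $u=v$ and $|\partial_uU|\ge1/(5n)$. Each term of $\partial_u\Theta_A$ is zero or has the sign of $u$, so $|\partial_u\Theta_A|\ge1/(5n)$.
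\item $|u|\ge1$ and $4\le t\le b^*+2$. If $\zeta\le\frac16$, then $\partial_t\Theta_A\ge\frac5{12n}-\frac1{6n}=\frac1{4n}$. Otherwise the last two terms of $\partial_u\Theta_A$ do not cancel, and $|\partial_u\Theta_A|\ge\frac13-\frac1n$.
\end{enumerate}
The gap $\Theta_A-\min\Theta_A$ is at most $310$ for $\|z\|\le200n$. Beyond that radius it is at most $310+\frac14\|\nabla\Theta_A\|^2$, because $\chi''\ge2$. This proves (b) outside $\mathcal B_A$, and (a) proves it inside.

\emph{Proof of (d).} If $z$ is in neither tube, both functions equal $U$ near $z$. Otherwise, say $z$ is in the tube of $A$, and let $b\in A$ be nearest to $t$. By \eqref{eq:gamma}, $|x_2-b|\le10$ if $t\ge b$, and $|x_1-b|\le10$ if $t\le b$. So $z$ reads $b$, and $b$ belongs to $A'$ with the same neighbours. These determine $\gamma$ near $t$. They also determine $\beta$ and $\lambda$ near $t$, since either $b$ ends both lists or $t$ is at least $50$ below both ends.
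\end{proof}

Now let $\rho=1/(800n^2)$, and let $\A=(A_0,\dots,A_S)$ be a sequence of lists. Put $o_0=0$, $o_{s+1}=o_s+\rho^s\max A_s$ and $z_s=\rho^{-s}(z-(o_s,0))$. Define
\begin{equation}\label{eq:F}
F_\A(z)=\|z\|^2+\sum_{s=0}^S\rho^{2s}\big(\Theta_{A_s}(z_s)-\|z_s\|^2\big).
\end{equation}
Fix a smooth $\theta$ supported in $(-50,50)$, with $|\theta'|\le\frac12$, $|\theta''|\le\frac14$, and $\theta(p)=c_0p$ on $[-10,10]$ for some $c_0>0$. For $l=1,\dots,m$, the $l$th bits of all records are stored in
\[
E_l(p)=\sum_{s=0}^S\rho^{2s}\sum_b\mathrm{rec}_{A_s}(b)_l\;\theta\big(\rho^{-s}(p-o_s)-b\big).
\]
The term indexed by $(s,b)$ is supported in $I_{s,b}=o_s+\rho^s(b-50,b+50)$. The intervals of one level $s$ are disjoint. Those of level $s+1$ lie within $\rho^s$ of $o_{s+1}$, where all terms of level at most $s$ are affine. Hence $|E_l''|\le\frac14$ and $|E_l'|\le1$. Put
\[
W_\A(z)=\big(E_1'(x_1),\dots,E_m'(x_1),E_1'(x_2),\dots,E_m'(x_2)\big).
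\]

We need the dimension-free form of the Whitney extension theorem~\cite{wells,azagra}. Let $Z\subset\R^d$, and suppose that $G:Z\to\R$ and $P:Z\to\R^d$ satisfy, for all $\xi,\xi'\in Z$,
\[
|G(\xi)-G(\xi')-\langle P(\xi'),\xi-\xi'\rangle|\le K\|\xi-\xi'\|^2,\qquad
\|P(\xi)-P(\xi')\|\le K\|\xi-\xi'\|.
\]
Then $G$ extends to $\R^d$ so that $\nabla G=P$ on $Z$ and $\nabla G$ is $CK$-Lipschitz, with $C$ independent of $d$.

\begin{lem}[Nested valleys]\label{lem:nested}
The function $F_\A$ has the unique minimizer $(o_{S+1},0)$, and $F_\A-\min F_\A\le Cn^2\|\nabla F_\A\|^2$. Moreover, there is a single function $G$ on $\R^{2+2m}$, with $C$-Lipschitz gradient, such that for all $\A$ and $z$,
\[
G(z,W_\A(z))=F_\A(z),\qquad\nabla G(z,W_\A(z))=(\nabla F_\A(z),0).
\]
\end{lem}
\begin{proof}
Add the terms of \eqref{eq:F} one at a time. The term $s+1$ changes the function only where $z_s\in\mathcal B_{A_s}$. There, by induction, the function equals its minimum plus $\rho^{2s+2}\|z_{s+1}\|^2$, and the new term replaces $\|z_{s+1}\|^2$ by $\Theta_{A_{s+1}}(z_{s+1})\ge0$. The gradient stays $C$-Lipschitz with the same constant. The new function is coercive and has one critical point, which is therefore its minimizer. The minimum does not decrease, so the P\L{} inequality persists outside the disc. Inside, it follows from Lemma~\ref{lem:valley}(b) by scaling.

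Fix $z,\A,\A'$, and put $\Delta=\|W_\A(z)-W_{\A'}(z)\|_\infty$. We claim that
\begin{equation}\label{eq:compat}
|F_\A(z)-F_{\A'}(z)|\le C\Delta^2,\qquad\|\nabla F_\A(z)-\nabla F_{\A'}(z)\|\le C\Delta.
\end{equation}
Go through the levels from $s=0$. Pass level $s$ if $s<S$, the records of $A_s$ and $A_s'$ read by $z_s$ agree, and $z_s\in\mathcal B_{A_s}\cup\mathcal B_{A_s'}$. In that case the two lists have the same end $b^*$, so $z_{s+1}$ is the same for both sequences, and $x_1,x_2\in I_{s,b^*}$. A passed level thus contributes equally to $W_\A(z)$ and $W_{\A'}(z)$. By Lemma~\ref{lem:valley}(d), it also contributes equally to $F_\A$ and $F_{\A'}$ near $z$.

Let $s$ be the first level not passed. If the records read by $z_s$ agree, no later term is present near $z$, and $F_\A=F_{\A'}$ there. Otherwise some bit that is read differs, and for large $n$,
\[
\Delta\ge c_0\rho^s-\sum_{j>s}\rho^j\ge c_0\rho^s/2.
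\]
By Lemma~\ref{lem:valley}(c), the terms of level $s$ in \eqref{eq:F} differ by at most $C\rho^{2s}$ in value and $C\rho^s$ in gradient. By Lemma~\ref{lem:valley}(a) and the Lipschitz bound, a term of level $j>s$ is at most $Cn^2\rho^{2j}$ in absolute value, with gradient at most $Cn\rho^j$. Summing proves \eqref{eq:compat}.

For $\xi=(z,W_\A(z))$ and $\xi'=(z',W_{\A'}(z'))$, the bound on $E_l''$ gives $\Delta\le C\|\xi-\xi'\|$. By \eqref{eq:compat} and the Lipschitz bound on $\nabla F_{\A'}$, the prescribed values and gradients are well defined and satisfy the hypotheses of the extension theorem with $K=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerPL}]
\emph{The game.} Regard $F_\A$ and $G$ as functions of $(x_1,x_2)$ in place of $z$, which changes only the constants. Let $C_1\ge1$ be an absolute Lipschitz constant for $\nabla G$. There are $N=2m+2$ agents. Up to translation, their strategies are
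\[
x_1,x_2\in[-R,R],\qquad y_1,\dots,y_{2m}\in[-R-1,R+1],\qquad R=2000n.
\]
For $l\le m$, put $p_l=x_1$, $p_{m+l}=x_2$ and $E_{m+l}=E_l$. Define
\[
e_l(y)=\max_{p\in\R}\Big(E_l(p)-\frac12(y-p)^2\Big),\qquad
P_l=\frac12(y_l-p_l)^2+e_l(y_l)-E_l(p_l).
\]
The maximum is attained at the unique $p$ with $y=p-E_l'(p)$, and then $e_l'(y)=p-y$. Hence $1+e_l''\in[\frac45,\frac43]$. Let $\eta_l=y_l-p_l+E_l'(p_l)$. Then $\partial_{p_l}P_l=-\eta_l$, and both $P_l$ and $\partial_{y_l}P_l$ vanish when $\eta_l=0$. The potential is given by
\[
-\Phi=G\big(x_1,x_2,(p_l-y_l)_{l\le2m}\big)+5C_1\sum_{l=1}^{2m}P_l.
\]
The part $H=G(x_1,x_2,(p_l-y_l)_l)+\frac52C_1\sum_l(y_l-p_l)^2$ does not depend on $\A$, and its gradient is $L_0$-Lipschitz with $L_0=Cm$. So $\J=-H-\frac{L_0}2\|\cdot\|^2$ is concave and independent of $\A$. The difference $\Phi-\J$ is a sum of univariate functions $f_i$. All the $f_i'$, and $\nabla\J$, are $Cm$-Lipschitz.

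\emph{The P\L{} inequality.} For fixed $(x_1,x_2)$, the function $-\Phi$ is $3C_1$-strongly convex in $\y$, with $8C_1$-Lipschitz gradient. By Lemma~\ref{lem:nested}, its minimum is $F_\A$, attained at $\eta=0$. This point is feasible because $|E_l'|\le1$. Therefore
\[
g\le F_\A-\min F_\A+4C_1\|\eta\|^2,\qquad r_\Phi\ge3C_1\|\eta\|.
\]
The gradient of $-\Phi$ in $(x_1,x_2)$ differs from $\nabla F_\A$ by at most $C\sqrt m\|\eta\|$. Near the boundary of $[-R,R]^2$ we have $F_\A=(x_1+x_2)^2/4+(x_1-x_2)^2/16$, so $-\nabla F_\A$ points inward. Its distance to the normal cone thus equals its norm everywhere on the square, and
\[
r_\Phi\ge\|\nabla F_\A\|-C\sqrt m\|\eta\|.
\]
With Lemma~\ref{lem:nested}, these bounds give $g\le Cmn^2r_\Phi^2$. By Lemma~\ref{lem:PL}, the games satisfy Assumption~\ref{asu:PL} with condition number at most $Cm^2n^2$. Choose $n=\Theta(\sqrt\kappa/\log\kappa)$ so that this is at most $\kappa$, and multiply $\Phi$ by a constant to obtain the stated $\alpha$, $\mu$ and $\bar L$. The unique maximizer has $x_1=o_{S+1}$.

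\emph{The adversary.} The \emph{address} of a query to the agent holding $x_1$ or $x_2$ is the query point. For a query $y$ to the agent holding $y_l$, it is the solution $p$ of $y=p-E_l'(p)$. The report is determined by the address and by the values and derivatives of $E_1,\dots,E_m$ there.

Put $k_0=\lfloor n/(N+1)\rfloor$. We show by induction on $s\le S$ that $A_0,\dots,A_{s-1}$ can be fixed so that two statements hold. The first $sk_0$ rounds are the same for all $A_s,\dots,A_S$, and none of their addresses lies in an interval of level $s$. The case $s=0$ is trivial.

Assume the statements for some $s<S$. The terms of $E_l$ of level at least $s$ vanish, with their derivatives, outside the open intervals $I_{s,b}$. Also $p\mapsto p-E_l'(p)$ is increasing. So whether the address of a given query lies in $I_{s,b}$ does not depend on $A_s,\dots,A_S$. If it does lie there, we say that the query \emph{marks} $b$. A query that marks no cell has a report that is already determined. The report for a query that marks $b$ is determined by $\mathrm{rec}_{A_s}(b)$, provided that $b$ is not the end of $A_s$.

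Let $b_0=0$. In the $j$th of the next $k_0$ rounds, first mark the cells of that round's queries. Then let $b_j$ be the smallest cell above $b_{j-1}$ that is still unmarked. It exists, since at most $Nj$ cells are marked and $(N+1)j\le n$. We commit to a list that begins with $b_0,\dots,b_j$ and contains no marked cell above $b_j$. This fixes the record of every marked cell, and none of them is the end. The reports of the round are therefore determined. Finally, take $A_s=\{b_0,\dots,b_{k_0}\}$, which honours all the commitments. Its end is unmarked, and $I_{s,b_{k_0}}$ contains every interval of level $s+1$. This completes the induction.

A scheme with at most $Sk_0$ rounds thus gives the same output for $A_S=\{0,100\}$ and for $A_S=\{0,200\}$. The two maximizers are at least $100\rho^S$ apart. By quadratic growth, one of the two games has $g>\mu\rho^{2S}$ at the output. Take
\[
S=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log(1/\rho)}\Big\rfloor.
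\]
Since $\varepsilon\le\kappa^{-C}$ and $D^2=O(mn^2)$, we have $S\ge1$ and $\rho^{2S}\ge\sqrt\varepsilon\ge\varepsilon D^2$. Finally, $k_0\ge c\sqrt\kappa/\log^2\kappa$ and $S\ge c\log(1/\varepsilon)/\log\kappa$.
\end{proof}

\section{Example}
Both polynomial time schemes apply to the game simulated in~\cite{source}. Its collective benefit is a separable quadratic minus $\frac\gamma2\sum_{i<j}(x_i-x_j)^2$, with $\gamma>0$. All mixed second derivatives equal $\gamma$, so $\J$ is supermodular. Corollary~\ref{cor:finite} therefore covers this game for any number of agents and any parameters that give quadratic growth, whether or not there are suboptimal equilibria.

The rewards in that game are affine in $x_i$ with slope $\xi$. The value functions are $V_i(r)=\theta_i^\pm\tanh(r/\theta_i^\pm)$ for $\pm r\ge0$. So $V_i''$ is continuous and has four monotone pieces, each of variation at most $4/(3\sqrt3\,\theta_i)$, where $\theta_i=\min(\theta_i^+,\theta_i^-)$. The curvature bound used in~\cite{source} is
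\[
\alpha=\max_i\frac{4\,\mathbb E_\sigma[\xi^2]}{3\sqrt3\,a_i\theta_i},
\]
and Assumption~\ref{asu:BV} therefore holds with $\Lambda=4\alpha$. Whenever this game satisfies Assumption~\ref{asu:PL}, Theorem~\ref{thm:bv} gives $O(\sqrt{\kappa\log(1/\varepsilon)}+\log(1/\varepsilon))$ rounds.

\section{Conclusion}
Minorizers that retain the agents' past evaluations reduce the number of rounds from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$, and they find a potential maximizing equilibrium under quadratic growth alone. This order is optimal for black-box schemes. Assuming the proximal P\L{} inequality and a concave collective benefit saves a deterministic scheme at most a factor $\log^3\kappa$. We leave open whether this factor can be removed, and whether Theorem~\ref{thm:lowerPL} holds for randomized schemes. We also do not know whether the accelerated rate can be reached in polynomial time under Assumption~\ref{asu:PL} without supermodularity or bounded variation.

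\end{document}
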